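# Mode trapping of Bayes risk designs for Matérn surrogates in small-noise Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to train a Gaussian process surrogate for a Bayesian inverse problem is to choose each run of the direct model so as to minimize the expected integrated variance of the likelihood. We determine, up to logarithmic factors, how many runs this Bayes risk design needs when the number $N$ of observations is large and the noise-free problem has several solutions, all interior and nondegenerate. There are $p$ inputs and $d\ge p$ outputs, modeled independently with a fixed Matérn kernel of smoothness $\nu>1$. Runs are exact, and the initial design is a generic space-filling set whose size is a large power of $\log N$. The direct model either lies in the native Sobolev space or, when $d=p$, is drawn from the Gaussian process.

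The answer is $N^\kappa$, with $\kappa=p(d+2-2\nu)_+/(2p+4\nu)$. When $\kappa>0$, the design spends that many runs on the first mode it visits, while the posterior error stays bounded away from zero. For $d>2\nu+p/\nu$ it is slower than a regular grid. In the same setting, the IP-SUR design of Lartaud, Humbert and Garnier needs $O(\log N)$ sequential runs. Their CSQ design is trapped when its threshold is fixed, and needs $O(\log N)$ runs when the threshold is $d\log N$.

## 1 Introduction

When the direct model of a Bayesian inverse problem is an expensive code, it is often replaced by a Gaussian process (GP) surrogate. The posterior error is then controlled by the surrogate error (Stuart and Teckentrup, 2018), mainly where the posterior is large (Helin et al., 2023). This motivates choosing the runs sequentially; see Roberts et al. (2026) for a review. The decision-theoretic design of Sinsbeck and Nowak (2017) selects the run that minimizes the expected Bayes risk of the likelihood estimate. Up to the choice of a weight, this is also the EIVAR criterion of Sürer et al. (2024). The same principle is used in approximate Bayesian computation (Järvenpää et al., 2019) and for multilevel surrogates (Salatovic et al., 2026).

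Lartaud et al. (2024) proposed two alternatives. The Constraint Set Query (CSQ) maximizes the predictive variance on a superlevel set of the posterior. The Inverse Problem Stepwise Uncertainty Reduction (IP-SUR) design minimizes a posterior-weighted predictive variance. Using the theory of Bect et al. (2019), they proved that the IP-SUR functional tends to zero. They left open the convergence and tuning of CSQ, and observed that both designs were more reliable than the Bayes risk design on a bimodal example.

Quantitative results in this area are upper bounds for other designs, such as those of Kim and Sanz-Alonso (2025) and Li (2026) for surrogates of the log-posterior. In optimization, one-step look-ahead is known to undervalue information that pays off only after several measurements (Frazier and Powell, 2010), and it can be inconsistent on specially constructed examples (Yarotsky, 2013). We know of no earlier lower bound for the Bayes risk design, and of no proof separating it from its competitors.

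We study $N\to\infty$ for problems with $p$ inputs, $d\ge p$ outputs and several nondegenerate solutions. The surrogate is Matérn with smoothness $\nu>1$, and the initial design has polylogarithmic size. Under the assumptions of Section 2, the numbers of further runs needed to recover the posterior in total variation are as follows.

| Design | Number of runs |
|---|---|
| Bayes risk | $N^{\kappa}$ up to logarithms, with $\kappa=\dfrac{p(d+2-2\nu)_+}{2p+4\nu}$ |
| IP-SUR | $O(\log N)$ |
| CSQ, threshold $d\log N$ | $O(\log N)$ |
| CSQ, fixed threshold | infinite for a fixed model, superpolynomial for a GP draw |

The first line is the main result. Its upper and lower bounds hold for every admissible direct model. For $d=p$ they also hold when the model is drawn from the GP, so the failure does not come from misspecification. We also obtain the exponent for every power loss of order $\alpha>1$.

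Section 2 describes the setting, Section 3 states the results, and Section 4 draws some consequences. The proofs are in the appendix.

## 2 Bayesian inverse problems

### 2.1 Problem statement

Let $\mathcal X\subset\mathbb R^p$ be a closed cube and $f:\mathcal X\to\mathbb R^d$ the direct model, with $d\ge p$. We observe $f(x_{\rm th})$ $N$ times with independent Gaussian noise. After whitening, the sample mean is
$$\bar y=f(x_{\rm th})+\sigma\xi,\qquad \sigma=N^{-1/2}.$$
Let $\varphi_s$ be the density of $\mathcal N(0,s^2I_d)$. The likelihood is $L=\varphi_\sigma(\bar y-f)$ and the posterior is $\pi\propto L\pi_{\rm pr}$, where the prior density $\pi_{\rm pr}$ is continuous and positive.

A *root* is a solution of $f(x)=f(x_{\rm th})$ in $\mathcal X$. The problem is *regular* if every root is interior and $Df$ is injective there. There are then finitely many roots $a_1,\dots,a_M$. Fix small disjoint balls $B_j\subset\mathcal X$ centered at the roots, and let $\mu_j=\pi(B_j)$.

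### 2.2 Gaussian process surrogate models

The outputs are modeled by independent centered GPs with a common, fixed, isotropic Matérn kernel of smoothness $\nu>1$. Its native space is $H^\tau(\mathbb R^p)$, where $\tau=\nu+p/2$, with norm
$$\|g\|^2=c\int(\lambda^2+|\omega|^2)^\tau|\hat g(\omega)|^2\,d\omega .$$

Let $X_0$ be the initial design and $X_n=X_0\cup\{x_1,\dots,x_n\}$. Conditioning on the exact values of $f$ on $X_n$ gives a mean $m_n$ and a covariance $k_nI_d$. Put
$$P_n(x)=k_n(x,x)^{1/2},\qquad S_n=(\sigma^2+P_n^2)^{1/2},\qquad t_n=|\bar y-m_n|/S_n .$$
Let $\mathbb E_n$ denote expectation under the conditioned GP with $\bar y$ fixed, and write $\mathbb E_{n,x}$ when $x_{n+1}=x$. As in Lartaud et al. (2024), the surrogate likelihood and posterior are
$$L_n=\mathbb E_nL=\varphi_{S_n}(\bar y-m_n),\qquad \pi_n\propto L_n\pi_{\rm pr}.$$

The kernel $k_n$ reproduces the space $V_n=\{g\in H^\tau:g=0\text{ on }X_n\}$. Thus $|g(x)|\le\|g\|P_n(x)$ on $V_n$, with equality for the unit vector $g_x=k_n(x,\cdot)/P_n(x)$. We set $g_x=0$ for $x\in X_n$. A run at $x$ gives $P_{n+1}^2=P_n^2-g_x^2$.

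### 2.3 Sequential design strategies

**Bayes risk.** Fix $\alpha>1$ and a continuous positive weight $w$. For the Bregman loss generated by $u\mapsto u^\alpha$, the Bayes estimate of $L$ is $L_n$, with risk
$$R_n=\int_{\mathcal X}(\mathbb E_nL^\alpha-L_n^\alpha)\,w .$$
The design maximizes the gain
$$G_n(x)=R_n-\mathbb E_{n,x}R_{n+1}=\int_{\mathcal X}(\mathbb E_{n,x}L_{n+1}^\alpha-L_n^\alpha)\,w .$$
The criteria of Sinsbeck and Nowak and of Sürer et al. have $\alpha=2$. Jensen's inequality gives $G_n\ge0$, so $R_n$ does have the supermartingale property. We write $G_n^*=\sup_{\mathcal X}G_n$.

**IP-SUR.** By Proposition 3.1 of Lartaud et al. (2024), this design maximizes
$$I_n(x)=\int_{\mathcal X}\big(P_n^{2d}-(P_n^2-g_x^2)^d\big)L_n\pi_{\rm pr}.$$

**CSQ.** Given a threshold $\eta\ge0$, this design maximizes $P_n$ on $\{\pi_n\ge e^{-\eta}\max\pi_n\}$.

In all three cases, we allow any measurable choice that achieves at least half of the supremum.

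### 2.4 Assumptions and notation

The results hold in each of two settings.

- **(D)** The triple $(f,x_{\rm th},\xi)$ is fixed, the components of $f$ extend to $H^\tau(\mathbb R^p)$, and the problem is regular.
- **(B)** We have $d=p$. The model $f$ is drawn from the GP, $x_{\rm th}$ from the prior and $\xi$ from $\mathcal N(0,I_d)$, independently of each other and of $X_0$.

In (B), the problem is almost surely regular and $M\ge2$ has positive probability (Appendix A.2).

Put $\ell=\log N$ and $h=\ell^{-b}$, where $b\ge b_0(p,d,\nu,\alpha)$ is fixed and $b_0$ is sufficiently large. We assume
$$\sup_{x\in\mathcal X}\operatorname{dist}(x,X_0)\le h,\qquad \min_j\operatorname{dist}(a_j,X_0)\ge h/\ell. \tag{1}$$
In (B), this is required with probability tending to one. A uniformly shifted grid of mesh $h/\sqrt p$ has $O(\ell^{bp})$ points and satisfies (1) with probability tending to one.

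All statements concern $n\le\bar n$. In (D), $\bar n=\infty$ and they hold for all large $N$. In (B), $\bar n=\exp(\ell^{3/2})$ and they hold simultaneously in $n$ with probability tending to one.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $(f,x_{\rm th},\xi)$ and the fixed parameters, but not on $N$, $n$ or the design. We write $u\preccurlyeq v$ if $u\le\ell^Cv$ for large $N$, with $C$ depending only on $(p,d,\nu,\alpha)$. This $C$ does not depend on $b$. We can therefore choose $b_0$ so that the finitely many positive powers of $h$ met below absorb the factors hidden in $\preccurlyeq$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

## 3 Cost of the sequential designs

### 3.1 An introductory example

The following informal computation, with $\alpha=2$ and $d=p$, explains the exponent. Logarithms are ignored.

An unvisited mode carries a risk of order $\sigma^{-d}$. One run there determines $f$ to accuracy $\sigma$ only on a volume $\sigma^d$, so its gain is of order one.

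Now suppose that another mode already contains $n$ runs within distance $\sigma$ of its root. The surrogate error there is about $(\sigma n^{-1/p})^\nu$, which is already below the noise level. Yet one more run there gains about $\sigma^{2\nu-2-d}n^{-1-2\nu/p}$. The design prefers this unnecessary refinement until $n\approx N^\kappa$.

A proof must show that the first run creates a lasting asymmetry between the modes. It must also exclude distant runs chosen for what they reveal about the first mode.

### 3.2 Localization of the surrogate posterior

By (1) and Lemma A.1 below, there is $\varepsilon\asymp h^{\nu-1}$ such that, on $\mathcal X$,
$$P_n\lesssim h^\nu,\qquad P_n,\ S_n\text{ and all unit vectors of }V_n\text{ are }\varepsilon\text{-Lipschitz}. \tag{2}$$
We may assume $\varepsilon\le\ell^{-7}$.

**Definition.** At stage $n$, let $s_j=\max(\sigma,P_n(a_j))$. The *core* $K_j$ is the cube of side $\ell^2s_j$ centered at $a_j$. The root $a_j$ is *resolved* if $P_n(a_j)\le\sigma/\ell^4$. It is *untouched* if $\operatorname{dist}(a_j,X_n)\ge h/\ell$.

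The statements preceding Theorem 3.6 hold for every sequential design.

**Lemma 3.1.** Write $s=s_j$.

1. Outside the cores, $t_n\gtrsim\ell^2$.
2. On $K_j$, the function $P_n$ and every unit vector of $V_n$ oscillate by $O(\varepsilon\ell^2s)=o(s/\ell^4)$, and $(1-o(1))s\le S_n\le2s$. Moreover $|m_n(x)-m_n(x')|\asymp|x-x'|$, $t_n\lesssim\ell^2$, and $t_n$ is $O(1/s)$-Lipschitz.
3. There is $z_j$ with $|z_j-a_j|\lesssim\ell s$ such that $1+t_n(x)\asymp1+|x-z_j|/s$ on $K_j$. In particular, $\int_{K_j}(1+t_n^2)e^{-t_n^2/2}\lesssim s^p$, and $K_j$ contains a cube of side $s$ on which $t_n\asymp1$.

*Proof.* See Appendix A.2.

**Lemma 3.2.** Each $\mu_j\gtrsim1$. If all roots are resolved, then $\mathrm{TV}(\pi_n,\pi)\lesssim1/\ell$. If all roots other than $a_i$ are untouched, then $\mathrm{TV}(\pi_n,\pi)\ge1-\mu_i-o(1)$.

*Proof.* See Appendix A.3.

### 3.3 The Bayes risk strategy

#### 3.3.1 Evaluation of the gain

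Define
$$\beta=(\alpha-1)d,\quad q=\min(p,\beta),\quad \Delta=d-p+q>0,$$
$$\Gamma=\sigma^{q-\beta}\ge1,\qquad \gamma=\Gamma h^{-\nu\Delta-(\nu-1)q}.$$
For $\alpha=2$ we have $q=p$ and $\Delta=d$. Let $G_{n,j}(x)$ be the contribution of $K_j$ to the integral $G_n(x)$.

**Proposition 3.3.** The difference $G_n-\sum_jG_{n,j}$ is uniformly negligible. With $s=s_j$ and $P=P_n(a_j)$, the following hold.

1. If $a_j$ is not resolved, then
$$G_n^*\gtrsim s^{p-\alpha d}(P/s)^2\quad\text{and}\quad G_n^*\gtrsim\Gamma\min(s^{-\Delta}\varepsilon^{-q},\sigma^{-\Delta/2}).$$
2. If $a_j$ is resolved, then $G_n^*\gtrsim\Gamma\sigma^{2\nu-2-\Delta}(n+1)^{-2\tau/p}$.
3. If $a_j$ is untouched, then $G_{n,j}(x)\preccurlyeq\gamma$ for all $x$. If also $|x-a_j|\ge h^{(\nu+1)/2}$, then $G_{n,j}(x)\preccurlyeq\gamma h^{(\nu-1)q/2}$.

*Proof.* See Appendix A.4.

The next estimate compares the best single run with an arbitrary direction of $V_n$. It requires no regularity of the design inside the core. On $K_j$, set
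$$W=s^{-\alpha d-2}e^{-\alpha t_n^2/2}\big(t_n^2+P_n^2/s^2\big).$$

**Proposition 3.4.** For all $g\in V_n$ and $0<r\le s/\ell^3$,
$$\int_{K_j}Wg^2\preccurlyeq\|g\|^2G_n^*, \tag{3}$$
$$\int_{K_j}WP_n^2\preccurlyeq(s/r)^p\big(G_n^*+s^{-\alpha d-2}r^{2\tau}\big). \tag{4}$$

*Proof.* See Appendix A.5.

We also need a form of the screening effect (Stein, 2002).

**Lemma 3.5.** Let $\chi$ be a fixed smooth function supported in $B_j$. For $x\in\mathcal X\setminus B_j$, we have $\|\chi g_x\|^2\lesssim h^{\nu/\tau}$.

*Proof.* See Appendix A.6.

#### 3.3.2 Trapping and recovery

**Theorem 3.6.** Under the assumptions of Section 2, run the Bayes risk design of order $\alpha>1$, and set
$$\kappa=\frac{p\,(\Delta+2-2\nu)_+}{2p+4\nu}.$$
There is $C=C(p,d,\nu,\alpha,b)$ with the following properties.

1. Suppose $\kappa>0$ and $M\ge2$. There is an index $i$ such that, for all $n\le N^\kappa\ell^{-C}$, the runs $x_1,\dots,x_n$ lie in $B_i$ and
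$$\mathrm{TV}(\pi_n,\pi)\ge1-\mu_i-o(1)\gtrsim1 .$$
2. For $N^\kappa\ell^{C}\le n\le\bar n$, all roots are resolved and $\mathrm{TV}(\pi_n,\pi)\lesssim1/\ell$.

*Proof.* See Appendix A.7.

For the usual quadratic loss and $M\ge2$, the cost is thus polylogarithmic exactly when $d\le2(\nu-1)$. If $d=p$, any order $1<\alpha\le1+2(\nu-1)/d$ gives polylogarithmic cost. If $d-p\ge2(\nu-1)$, no order $\alpha>1$ does.

### 3.4 The IP-SUR and CSQ strategies

**Theorem 3.7.** Under the assumptions of Section 2, IP-SUR resolves all roots within $O(\ell)$ runs. From then until $\bar n$, $\mathrm{TV}(\pi_n,\pi)\lesssim1/\ell$.

*Proof.* See Appendix A.8.

**Theorem 3.8.** Under the assumptions of Section 2, CSQ behaves as follows.

1. If $\eta\le\log\ell$ and $M\ge2$, all runs up to $\bar n$ lie in a single ball $B_i$, and $\mathrm{TV}(\pi_n,\pi)\ge1-\mu_i-o(1)$ throughout.
2. If $d\ell\le\eta\le\ell^2$, the conclusion of Theorem 3.7 holds.

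*Proof.* See Appendix A.9.

In setting (D), part 1 shows that CSQ with a fixed threshold is inconsistent as $n\to\infty$, for every sufficiently large $N$.

## 4 Application

The Bayes risk design can lose to IP-SUR even on its own objective.

**Corollary 4.1.** Under the assumptions of Section 2, let $d=p$, $\kappa>0$ and $M\ge2$. The Bayes risk design has $R_n\gtrsim R_0$ for all $n\le N^\kappa\ell^{-C}$. IP-SUR reaches $R_n\lesssim\ell^{-8}R_0$ within $O(\ell)$ runs.

*Proof.* See Appendix A.10.

It can also lose to a nonadaptive design. By Lemma A.1, adding to $X_0$ a regular grid of $O((\ell^4/\sigma)^{p/\nu})$ points resolves all roots. This is $N^{p/(2\nu)}$ up to logarithms. For $\alpha=2$, we have $\kappa>p/(2\nu)$ exactly when $d>2\nu+p/\nu$. With $p=2$, $d=10$ and $\nu=5/2$, a multimodal problem costs the Bayes risk design about $N$ runs, whereas about $N^{2/5}$ grid points suffice.

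Finally, consider the bimodal model $f(x)=(x_2-x_1^2,\,x_2-x_1)$ of Lartaud et al. (2024), with $f(x_{\rm th})=(0,2)$ and a uniform prior. Its roots $(-1,1)$ and $(2,4)$ are regular, and each has limiting posterior mass $1/2$. For $\alpha=2$ and $\nu=3/2$, the error stays above $1/2-o(1)$ for $N^{1/5}$ runs, up to logarithms. For $\nu=5/2$, the cost is polylogarithmic. These statements are asymptotic and do not cover their experiment with $N=10$.

## Conclusion

For regular multimodal problems with Matérn surrogates and a polylogarithmic initial design, we have determined the cost of the Bayes risk design up to logarithms. Its one-step optimality is compatible with a polynomial cost in $N$, on problems that IP-SUR solves in $O(\log N)$ further runs. CSQ matches the IP-SUR bound when its threshold is $d\log N$.

The analysis leaves open initial designs of fixed size, estimated hyperparameters, general coregionalization models and noisy simulators. It also leaves open the case $d<p$, where the posterior concentrates on a manifold.

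## A Additional proofs

### A.1 Sobolev estimates

For a cube $Q$, let $|g|_Q$ be the Sobolev–Slobodeckij seminorm of order $\tau$ on $Q$. For cubes with disjoint interiors, $\sum_Q|g|_Q^2\lesssim\|g\|^2$.

Suppose $Q$ has side $r\le1$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), the embedding $H^\tau\subset C^1$ and scaling give a polynomial $T$ of degree less than $\tau$ such that
$$\sup_Q\big(|g-T|+r|\nabla(g-T)|\big)\lesssim r^\nu|g|_Q. \tag{5}$$

Fix a large integer $m=m(p,\nu)$. Call $Q$ *full* if each of its $m^p$ congruent closed subcubes meets $X_n$. Part 1 of the next lemma is the usual zeros lemma (Narcowich et al., 2005).

**Lemma A.1.** Let $r\le1$ and let $Q$ have side $r$.

1. If $Q$ is full and $g\in V_n$, then $\sup_Q(|g|+r|\nabla g|)\lesssim r^\nu|g|_Q$.
2. If $\operatorname{dist}(x',X_n)\ge r$, then $P_n(x')\gtrsim r^\nu$. After one more run at any $x$, we have $P_{n+1}(x')\gtrsim r^{\nu-1}\min(r,|x-x'|)$.
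3. If $x\in Q$ and $P_n(x)\gtrsim r^\nu$, then $|g_x|\gtrsim P_n(x)$ on a subset of $Q$ of volume $\gtrsim r^p$.

*Proof.* (1) By Markov's inequality for polynomials, for large $m$ the oscillation of $T$ on each subcube is at most $\frac12\sup_Q|T|$. Each subcube contains a zero of $g$, so $\sup_Q|T|\le2\sup_Q|g-T|$. Now apply (5), and Markov's inequality for $\nabla T$.

(2) A smooth bump $\psi$ supported in $B(x',r)$, with $\psi(x')=1$, can be chosen with norm $\lesssim r^{-\nu}$. This proves the first claim, and the second when $|x-x'|\ge r$. If $0<|x-x'|<r$, use
$$u\mapsto\psi(u)\,\langle u-x,x'-x\rangle/|x'-x|.$$
This function vanishes on $X_n\cup\{x\}$, has norm $\lesssim r^{1-\nu}$, and equals $|x'-x|$ at $x'$.

(3) Take a cube $Q'$ of side $\theta r$ with $x\in Q'\subset Q$. By (5), $g_x/P_n(x)=T+O(\theta^\nu)$ on $Q'$, so $|T(x)|\ge1/2$ for small $\theta$. The Remez inequality (Brudnyi and Ganzburg, 1973) gives $|T|\ge c\sup_{Q'}|T|$ on half of $Q'$, with $c=c(p,\nu)>0$. Choose $\theta$ so that the remainder is at most $c/4$. ∎

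By (1), cubes of side $2mh$ in $\mathcal X$ are full. Part 1 then gives (2), because $P_n$ is the supremum of the unit vectors of $V_n$. In particular, every core has side $O(\ell^2h^\nu)=o(h/\ell)$. Part 2 with $r=h/(2\ell)$ shows that, on the core of an untouched root and for any next run $x$,
$$P_n(x')\succcurlyeq h^\nu,\qquad P_{n+1}(x')\succcurlyeq h^{\nu-1}\min(h,|x-x'|). \tag{6}$$

### A.2 Proof of Lemma 3.1

*Regularity in (B).* The paths are $C^1$ and $Df(x)$ has a nondegenerate Gaussian law. Almost surely, $Df$ is therefore invertible almost everywhere, so the law of $f(x_{\rm th})$ given $f$ is absolutely continuous. The set $f(\partial\mathcal X)$ is Lebesgue null, and so is the set of critical values, by Sard's theorem. This proves regularity.

The GP has full support in $C^1(\mathcal X;\mathbb R^p)$. If $f$ is close to a map that folds the cube along a midplane, and $x_{\rm th}$ lies in a suitable small ball away from the fold, then $M\ge2$. This event has positive probability.

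*Surrogate error.* We claim that, for a negligible $\vartheta$,
$$|f-m_n|\le\ell P_n+\vartheta,\qquad |Df-Dm_n|\le\varepsilon\ell\quad\text{on }\mathcal X. \tag{7}$$
In (D), the components of $f-m_n$ lie in $V_n$ and have bounded norm. So (7) holds, even with $\vartheta=0$ and a constant in place of $\ell$.

In (B), first freeze $X_0$ and the value of $\bar y$ used by the design, and let $f$ follow its prior. Given the first $n$ runs, $f-m_n$ is a centered GP with covariance $k_nI_d$. Its partial derivatives have standard deviation at most $\varepsilon$. Their increments have no more variance than under the prior, for which they are Hölder continuous in mean square.

Dudley's entropy bound gives these derivatives an expected supremum $O(\varepsilon\sqrt{\log(1/\varepsilon)})=o(\varepsilon\ell)$. By the Borell–TIS inequality (Adler and Taylor, 2007), the second bound in (7) fails with probability at most $e^{-c\ell^2}$. At each node of a grid of mesh $e^{-\ell^{3/2}}$, the bound $|f-m_n|\le\ell P_n$ also fails with probability at most $e^{-c\ell^2}$. Lipschitz continuity extends it to $\mathcal X$ with a negligible error. A union bound over nodes and $n\le\bar n$ leaves a failure probability at most $e^{-c'\ell^2}$.

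Under the joint law, $\bar y$ has conditional density at most $\sigma^{-d}$ given $f$, and $|\bar y|\le\ell$ with probability tending to one. Integrating over $\bar y$, the failure probability is $o(1)+O(\ell^d\sigma^{-d}e^{-c'\ell^2})=o(1)$. This proves (7).

*Part 1.* Let $x$ lie outside the cores, at distance $u$ from the nearest root $a_j$. Then $u\ge\ell^2s_j/2$, so
$$S_n(x)\le\sqrt2s_j+\varepsilon u\lesssim u/\ell^2 .$$
Regularity and compactness give $|f(x)-f(x_{\rm th})|\gtrsim u$. By (7), $|\bar y-m_n(x)|\ge cu-O(\ell S_n(x))\gtrsim u$. Hence $t_n(x)\gtrsim\ell^2$.

*Part 2.* The bounds on the oscillations and on $S_n$ follow from (2). By (7), $Dm_n=Df(a_j)+o(1)$ on $K_j$, which gives the bi-Lipschitz bound. Also $|\bar y-m_n(a_j)|\lesssim\ell s$, so $t_n\lesssim\ell^2$ on $K_j$. The Lipschitz constant of $t_n$ is then $O((1+\varepsilon\ell^2)/s)$.

*Part 3.* By part 2, it suffices to find $z_j$ within $O(\ell s)$ of $a_j$ with $t_n(z_j)\lesssim1$. In (D), take $z_j=a_j$. In (B), consider
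$$x\mapsto x+Df(a_j)^{-1}(\bar y-m_n(x)).$$
This map is $\frac12$-Lipschitz on $K_j$ and moves $a_j$ by $O(\ell s)$. It has a fixed point $z_j$ within $O(\ell s)$ of $a_j$, and $t_n(z_j)=0$. ∎

### A.3 Proof of Lemma 3.2

Let $t=|\bar y-f|/\sigma$, and let $K_j^\circ$ be the cube of side $\ell^2\sigma$ centered at $a_j$. By regularity, $\int_{K_j^\circ}L\asymp\sigma^{p-d}$, and $L$ is negligible outside these cubes. Thus $\mu_j\gtrsim1$ and $\sum_j\mu_j=1-o(1)$.

If $a_j$ is resolved, then $K_j=K_j^\circ$. On this cube, $P_n\lesssim\sigma/\ell^4$ and $t\lesssim\ell^2$. Hence (7) gives
$$|t_n-t|\le\frac{|f-m_n|}{\sigma}+\frac{tP_n^2}{\sigma^2}\lesssim\frac{\ell P_n+\vartheta}{\sigma},\qquad |t_n^2-t^2|\lesssim\frac1\ell . \tag{8}$$
So $L_n/L=1+O(1/\ell)$ on $K_j$. If all roots are resolved, both likelihoods are negligible elsewhere, and the upper bound follows.

If $a_j$ is untouched, (6) gives $\int_{K_j^\circ}L_n\preccurlyeq\sigma^ph^{-\nu d}$. Lemma 3.1 gives $\int_{\mathcal X}L_n\gtrsim s_j^{p-d}\gtrsim1$. Therefore $\pi_n(K_j^\circ)=o(1)$, whereas $\pi(K_j^\circ)=\mu_j-o(1)$. Summing over $j\ne i$ proves the lower bound. ∎

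### A.4 Proof of Proposition 3.3

Fix a candidate $x$. Put $\rho=g_x/S_n$ and $S_+^2=S_n^2-g_x^2\ge\sigma^2$. Under the surrogate, $m_{n+1}=m_n+g_xZ$ with $Z\sim\mathcal N(0,I_d)$. A Gaussian convolution gives
$$\mathbb E_{n,x}L_{n+1}^\alpha=\frac{(2\pi S_+^2)^{-\beta/2}}{\big(2\pi S_n^2(1+(\alpha-1)\rho^2)\big)^{d/2}}\exp\Big(-\frac{\alpha t_n^2}{2(1+(\alpha-1)\rho^2)}\Big).$$
For $\alpha=2$, this computation is in Lemma 4.1 of Sürer et al. (2024). The integrand $v=\mathbb E_{n,x}L_{n+1}^\alpha-L_n^\alpha$ equals $L_n^\alpha(e^\Phi-1)$, where
$$\Phi=-\frac d2\Big[(\alpha-1)\log(1-\rho^2)+\log(1+(\alpha-1)\rho^2)\Big]+\frac{\alpha(\alpha-1)\rho^2t_n^2}{2(1+(\alpha-1)\rho^2)} .$$
The first term vanishes at $\rho=0$, increases strictly with $\rho^2$, and is $O(\rho^4)$ for $\rho^2\le1/2$. Using $\Phi\le e^\Phi-1\le\Phi e^\Phi$, we obtain:

- **(a)** Always, $v\lesssim S_n^{-d}S_+^{-\beta}e^{-t_n^2/2}$.
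- **(b)** Always, $v\gtrsim S_n^{-\alpha d}e^{-\alpha t_n^2/2}\rho^2t_n^2$.
- **(c)** If $\rho^2\ge1/2$, then $v\gtrsim S_n^{-d}S_+^{-\beta}e^{-\alpha t_n^2/2}$.
- **(d)** If $\rho^2\le1/2$, then $v\lesssim S_n^{-\alpha d}e^{-t_n^2/2}\rho^2(\rho^2+t_n^2)$.
- **(e)** On a core, if $\rho^2\le1/2$ and $|\rho|t_n\lesssim1$, then $v\lesssim Wg_x^2$.

By (a) and Lemma 3.1, the complement of the cores contributes a negligible amount. Below we use the identity $\sigma^{p-\alpha d}=\Gamma\sigma^{-\Delta}$.

*Part 1.* Take $x=a_j$. Since $P/s>\ell^{-4}$, we have $g_x=(1+o(1))P$ on $K_j$. Integrating (b) over the cube of Lemma 3.1(3) gives the first bound.

If $P<\sigma/\varepsilon$, that bound is at least $\Gamma\sigma^{-\Delta}\varepsilon^{\alpha d-p}\ell^{-8}\ge\Gamma\sigma^{-\Delta/2}$, up to a constant.

If $P\ge\sigma/\varepsilon$, take $x=z_j$. On $B(z_j,s)$ we have $t_n\lesssim1$ and $S_+(x')\le\sigma+\varepsilon|x'-z_j|\le2\varepsilon s$. Thus (c) applies, and
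$$G_n^*\gtrsim s^{-d}\int_{|u|\le s}(\sigma+\varepsilon|u|)^{-\beta}du\gtrsim\Gamma s^{-\Delta}\varepsilon^{-q}.$$
For the last inequality, use the whole ball when $\beta\le p$, and the ball $|u|\le\sigma/\varepsilon$ when $\beta>p$.

*Part 2.* The cube of Lemma 3.1(3) has side $\sigma$. By (1) it misses $X_0$, so it contains at most $n$ design points. It therefore has a subcube of side $r\asymp\sigma(n+1)^{-1/p}$ whose interior misses $X_n$. Let $x$ be its center. Parts 2 and 3 of Lemma A.1, together with (b), give $G_n(x)\gtrsim\sigma^{-\alpha d-2}r^{2\nu+p}$, which is the claim.

*Part 3.* Since $S_+\ge\sigma$, we have $S_+^{-\beta}\le\Gamma S_+^{-q}$. By (a) and (6),
$$G_{n,j}(x)\preccurlyeq\Gamma h^{-\nu d}\int_{K_j}\big(\sigma+h^{\nu-1}\min(h,|x-x'|)\big)^{-q}dx'.$$
The core has side $O(\ell^2h^\nu)$ and $q\le p$. Hence the integral is $\preccurlyeq h^{\nu(p-q)-(\nu-1)q}$; when $q=p$, the cutoff $\sigma$ contributes a factor $O(\ell)$. This gives the first bound.

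If $|x-a_j|\ge h^{(\nu+1)/2}$, the minimum is $\gtrsim h^{(\nu+1)/2}$ throughout the core. The bound then improves by the factor $h^{(\nu-1)q/2}$. ∎

### A.5 Proof of Proposition 3.4

We use cubes adapted to the holes of the design, in the spirit of Krieg and Sonnleitner (2024).

*The partition.* Divide $K_j$ into $\lceil\ell^4\rceil^p$ congruent *top cubes*, of side $\asymp s/\ell^2$. By Lemma 3.1, $t_n^2$ oscillates by $O(1)$ on each. Keep the top cubes that are not full. Keep a full cube if one of its $2^p$ dyadic children is not full. Otherwise replace it by its children and repeat.

The process stops because $X_n$ is finite. Each resulting cube $Q$, of side $r_Q$, is full or is a top cube. Each contains a subcube of side at least $r_Q/(2m)$ that misses $X_n$.

*One cube.* Let $P_Q$, $t_Q$ and $W_Q$ be the maxima of $P_n$, $t_n$ and $W$ on $Q$. Let $x\in Q$ attain $P_Q$. By Lemma A.1, $P_Q\gtrsim r_Q^\nu$, and $|g_x|\gtrsim P_Q$ on a subset of $Q$ of volume at least $c|Q|$.

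Since $\bar y-m_n$ is bi-Lipschitz, $t_Q\gtrsim r_Q/s$. Moreover, for a small constant $c'$, the set $\{t_n<c't_Q\}\cap Q$ has volume at most $c|Q|/2$. Indeed, if $|\bar y-m_n|$ is within a factor two of its maximum throughout $Q$, this set is empty. Otherwise that maximum is $O(r_Q)$, and the set has diameter $O(c'r_Q)$.

Integrating (b) over the points where both $|g_x|\gtrsim P_Q$ and $t_n\ge c't_Q$ gives
$$G_n^*\gtrsim s^{-\alpha d-2}e^{-\alpha t_Q^2/2}\,t_Q^2P_Q^2\,|Q| .$$
If $Q$ is full, then $P_Q\lesssim r_Q^\nu\lesssim st_Q$. If $Q$ is a top cube, then $P_Q\lesssim s\lesssim\ell^2st_Q$. In both cases,
$$W_QP_Q^2|Q|\preccurlyeq G_n^*. \tag{9}$$

*Proof of (3).* There are $\preccurlyeq1$ cubes that are not full. On each, $|g|\le\|g\|P_Q$, so each contributes $\preccurlyeq\|g\|^2G_n^*$ by (9). On a full cube, $|g|\lesssim r_Q^\nu|g|_Q\lesssim P_Q|g|_Q$, so its contribution is $\preccurlyeq|g|_Q^2G_n^*$. Summing and using $\sum_Q|g|_Q^2\lesssim\|g\|^2$ proves (3).

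*Proof of (4).* At most $(\ell^2s/r)^p$ cubes have side larger than $r$, and each contributes $\preccurlyeq G_n^*$ by (9). The remaining cubes are smaller than top cubes, hence full. On them, $P_n\lesssim r^\nu$ and $W\lesssim s^{-\alpha d-2}$. Their total contribution is $\preccurlyeq s^{p-\alpha d-2}r^{2\nu}$, which proves (4). ∎

### A.6 Proof of Lemma 3.5

This is a cutoff argument of Caccioppoli type, related to those used for Lagrange functions by Hangelbroek et al. (2010).

Let $g=g_x$, which we may assume nonzero. The function $\chi^2g$ lies in $V_n$ and vanishes at $x$, so $\langle g,\chi^2g\rangle=0$. Write $\langle u,u'\rangle=(\Lambda u,u')_{L^2}$, where $\Lambda$ has symbol $c(\lambda^2+|\omega|^2)^\tau$. The commutator $[\Lambda,\chi]$ has order $2\tau-1$, so it maps $H^\tau$ boundedly into $H^{1-\tau}$. Hence
$$\|\chi g\|^2=\|\chi g\|^2-\langle g,\chi^2g\rangle=([\Lambda,\chi]g,\chi g)_{L^2}\lesssim\|\chi g\|_{H^{\tau-1}} .$$
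By (2), $\|\chi g\|_{L^2}\lesssim h^\nu$. Interpolation gives
$$\|\chi g\|_{H^{\tau-1}}\lesssim\|\chi g\|_{L^2}^{1/\tau}\|\chi g\|^{1-1/\tau}\lesssim h^{\nu/\tau}. \qquad ∎$$

### A.7 Proof of Theorem 3.6

**Trapping.** At stage $0$, all roots are untouched, hence unresolved by (6). Proposition 3.3(1) and (2) give $G_0^*\gtrsim\gamma$. By Proposition 3.3(3), a point at distance at least $h^{(\nu+1)/2}$ from every root has gain $o(\gamma)$. So $x_1$ lies within that distance of some root $a_i$. By (2), for all $n\ge1$,
$$s_i\lesssim\varepsilon h^{(\nu+1)/2}\asymp h^\nu h^{(\nu-1)/2}.$$

We claim that, for $C$ large enough,
$$G_n^*\gtrsim\gamma h^{-(\nu-1)\Delta/2}\qquad\text{for }1\le n\le N^\kappa\ell^{-C}. \tag{10}$$
If $a_i$ is unresolved, this follows from Proposition 3.3(1) and the bound on $s_i$. If $a_i$ is resolved, Proposition 3.3(2) gives
$$G_n^*\gtrsim\Gamma\big(N^\kappa/(n+1)\big)^{2\tau/p}\gtrsim\Gamma\ell^{2\tau C/p}.$$
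This implies (10) for large $C$, because $h=\ell^{-b}$.

Now suppose that $x_1,\dots,x_n\in B_i$, with $n$ in the range of (10). Let $x\in\mathcal X\setminus B_i$. The other roots are untouched, so Proposition 3.3(3) and (10) give
$$G_n(x)-G_{n,i}(x)=o(G_n^*).$$

Take $\chi$ as in Lemma 3.5, supported in $B_i$ and equal to one near $a_i$. On $K_i$, the function $g_x$ coincides with $\chi g_x\in V_n$. Hence $|\rho|\le\|\chi g_x\|=o(\ell^{-2})$ there, and (e) applies. By (3) and Lemma 3.5,
$$G_{n,i}(x)\lesssim\int_{K_i}W(\chi g_x)^2\preccurlyeq h^{\nu/\tau}G_n^* .$$
Thus $G_n(x)=o(G_n^*)$ uniformly outside $B_i$, and $x_{n+1}\in B_i$. Induction and Lemma 3.2 prove part 1.

**Recovery.** A resolved root stays resolved, so it suffices to count the steps at which some root is unresolved. At such a step, $G_n^*\gtrsim\Gamma\ge1$ by Proposition 3.3(1). We charge the step to a root $a_j$ for which
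$$G_{n,j}(x_{n+1})\ge G_n^*/(3M).$$
Write $g=g_{x_{n+1}}$.

*Steps charged while $a_j$ is unresolved.* Let $P=P_n(a_j)$, $s=s_j$ and $\theta=|g(a_j)|/P$. Suppose $\theta\le1/2$. Lemma 3.1 gives $\rho^2\le1/2$ and $|\rho|\lesssim(\theta+o(1))P/s$ on $K_j$. By (d),
$$G_{n,j}(x_{n+1})\lesssim(\theta+o(1))^2s^{p-\alpha d}(P/s)^2 .$$
Comparison with Proposition 3.3(1) shows that $\theta\gtrsim1$. Each such step therefore multiplies $P_n(a_j)$ by $\sqrt{1-\theta^2}\le1-c$. Since $\sigma/\ell^4<P\lesssim1$, there are $O(\ell)$ of these steps.

*Steps charged once $a_j$ is resolved.* The core is now the fixed cube $K_j^\circ$. With $t=|\bar y-f|/\sigma$, define
$$\widetilde W_n=\sigma^{-\alpha d-2}e^{-\alpha t^2/2}\big(t^2+P_n^2/\sigma^2\big),\qquad H_n=\int_{K_j^\circ}\widetilde W_nP_n^2 .$$
At every step, charged or not,
$$H_n-H_{n+1}\ge\int_{K_j^\circ}\widetilde W_ng^2\ge0 .$$
By (8), $W\preccurlyeq\widetilde W_n$ and $\widetilde W_n\preccurlyeq W$, up to negligible additive terms. These terms can be absorbed because $G_n^*\gtrsim1$.

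On the core, $|\rho|\lesssim\ell^{-4}$ and $t_n\lesssim\ell^2$, so (e) applies. At a charged step it gives
$$G_n^*\preccurlyeq H_n-H_{n+1}. \tag{11}$$
Next apply (4) with $r=\sigma\ell^{-3}N^{-\kappa/p}$. By the definition of $\kappa$,
$$\sigma^{-\alpha d-2}r^{2\tau}\le\Gamma\sigma^{2\nu-2-\Delta}N^{-2\tau\kappa/p}\le\Gamma\lesssim G_n^* .$$
Hence $H_n\preccurlyeq N^\kappa G_n^*$. Combined with (11), this gives
$$H_{n+1}\le(1-\ell^{-C'}N^{-\kappa})H_n$$
at each charged step, for some $C'=C'(p,d,\nu,\alpha)$. The sequence $H_n$ starts below a fixed power of $N$, and (11) gives $H_n\succcurlyeq1$ at charged steps. There are thus $\preccurlyeq N^\kappa$ such steps.

Summing over the roots and applying Lemma 3.2 proves part 2. ∎

### A.8 Proof of Theorem 3.7

Suppose $\bar P=\max_jP_n(a_j)>\sigma/\ell^4$, and put $\bar s=\max(\sigma,\bar P)$. For any candidate,
$$P_n^{2d-2}g_x^2\le P_n^{2d}-(P_n^2-g_x^2)^d\le dP_n^{2d-2}g_x^2 .$$
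If $x$ is a root attaining $\bar P$, then $P_n$ and $g_x$ both equal $(1+o(1))\bar P$ on its core. Lemma 3.1(3) gives $\sup I_n\gtrsim\bar s^{\,p-d}\bar P^{2d}$. The contribution of the complement of the cores to $I_n$ is negligible by comparison.

Let $g=g_{x_{n+1}}$. On any core $K_j$, Lemma 3.1 gives $|g|\le|g(a_j)|+o(\bar P)$. It also gives $P_n\lesssim s_j\bar P/\bar s$, because $u\mapsto u/\max(\sigma,u)$ is nondecreasing and $\bar P/\bar s>\ell^{-4}$. Since $\int_{K_j}L_n\lesssim s_j^{p-d}$ and $p+d\ge2$, the contribution of $K_j$ to $I_n(x_{n+1})$ is
$$\lesssim s_j^{p+d-2}(\bar P/\bar s)^{2d-2}\big(|g(a_j)|+o(\bar P)\big)^2\le\bar s^{\,p-d}\bar P^{2d-2}\big(|g(a_j)|+o(\bar P)\big)^2 .$$

It follows that $|g(a_j)|\gtrsim\bar P$ for some $j$. For that root, $P_n(a_j)\gtrsim\sigma/\ell^4$ and $P_{n+1}(a_j)\le(1-c)P_n(a_j)$. This can happen only $O(\ell)$ times per root. Lemma 3.2 completes the proof. ∎

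### A.9 Proof of Theorem 3.8

By Lemma 3.1, $L_n(z_j)\gtrsim s_j^{-d}\gtrsim1$, while $L_n\le\sigma^{-d}e^{-c\ell^4}$ outside the cores. For $\eta\le\ell^2$, every run therefore lies in a core. By (2), a run in $K_j$ gives
$$P_{n+1}(a_j)\lesssim\varepsilon\ell^2s_j. \tag{12}$$

*Part 1.* Let $x_1\in K_i$. By (12), $s_i\preccurlyeq h^{2\nu-1}$ at all later stages, so $\max L_n\succcurlyeq h^{-(2\nu-1)d}$. On the core of an untouched root, (6) gives $L_n\preccurlyeq h^{-\nu d}$. Since $e^\eta\le\ell$, such a core misses the constraint set. By induction, every run lies in the current core of $a_i$, and Lemma 3.2 applies.

*Part 2.* We have $\max L_n\le\sigma^{-d}=e^{d\ell/2}$, so every $z_j$ lies in the constraint set. Suppose $\bar P=\max_jP_n(a_j)>\sigma/\ell^4$. By Lemma 3.1(2), $P_n(x_{n+1})\ge\bar P/3$, and the root $a_j$ whose core contains $x_{n+1}$ satisfies $P_n(a_j)\ge\bar P/4$. By (12), $P_{n+1}(a_j)=o(\bar P)$. Each step thus at least halves a value $P_n(a_j)\ge\sigma/(4\ell^4)$. This can happen only $O(\ell)$ times, and Lemma 3.2 applies. ∎

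### A.10 Proof of Corollary 4.1

Pointwise, the surrogate law of $f$ is that of $m_n+P_nZ$. The integrand of $R_n$ therefore obeys (a)–(d) with $\rho=P_n/S_n$ and $S_+=\sigma$.

Let $d=p$. By (a) and Lemma 3.1, $R_n\lesssim\sigma^{-\beta}$ at every stage. If some root is untouched, (c) and (6) give $R_n\gtrsim\sigma^{-\beta}$. This applies at stage $0$ and throughout the range of Theorem 3.6(1). If all roots are resolved, then $\rho\lesssim\ell^{-4}$ on the cores, and (d) gives $R_n\lesssim\ell^{-8}\sigma^{-\beta}$. Theorem 3.7 completes the proof. ∎
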